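# Near-Minimax and Asymptotically Optimal Bandits on Undirected Social Networks, Without Messages or Knowledge of the Network

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the model of Buccapatnam, Eryilmaz and Shroff in which $N$ users with different preferences each face an $M$-armed bandit, and playing an action for one user yields observations of that action for her neighbors. Efficient policies for this model have relied on a planner who knows the network. We show that on undirected networks neither the planner nor this knowledge is needed. We give one rule that every user runs on her own observations, knowing only $M$ and a common clock, and prove the following. 1) For rewards in $[0,1]$, on every undirected network and at every horizon $T$, its regret is within a factor $O(\log^{9/2}(MT))$ of the minimax regret of a central planner. This factor does not depend on the network or its size. 2) For Bernoulli rewards with means in $(0,1)$ and a unique best action for each user, it attains the exact asymptotic regret constant. 3) In contrast, UCB indices with position-dependent exploration coefficients (at least 2) can miss that constant by a factor $\Omega(N^{2/3})$. So does every uniformly good message-free policy on a star with one-way links.**

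## I. Introduction

A recommendation made to one member of a social network also shows what her friends think of the item. Exploration is therefore a local public good: one user pays for it and her whole neighborhood benefits. Buccapatnam, Eryilmaz and Shroff [1] modeled this by $N$ parallel bandit problems coupled through side observations. Their case studies show that a per-user UCB rule can lose a factor of order $N$, because well-connected users rely on their neighbors when they should be exploring for them. Their own policy obtains exploration rates from a linear program (LP) over the whole network, but does not adapt to the users' preferences. They asked for policies that are both adaptive and aware of the network.

Behind this is a more basic question: how much must be known about the network, and how much coordination is needed, to obtain the full value of side observations? The best choice of explorers depends on the whole graph, on all the preferences, and on the horizon. Nevertheless, we show that the information available to per-user UCB is enough.

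The mechanism is imitation. A user who has narrowed her choice to within $\epsilon$ *asks* for an unresolved action by playing it with probability $\epsilon^3$. Her neighbors *copy* the actions that are asked for most often. The number of requests that reach a user turns out to measure the value of her exploration to the people around her. Our contributions are the following.

- We prove a finite-horizon lower bound for centralized policies, stated in terms of these values.
- We construct a policy, AC-LP, that uses no messages, identifiers or network knowledge. On every undirected network, for all $M\ge2$ and all $T$, its regret is within $O(\log^{9/2}(MT))$ of the centralized minimax regret. This holds simultaneously for all weightings of the users in which neighbors' weights differ by at most a fixed constant factor. The same policy attains the exact asymptotic constant on Bernoulli instances with means in $(0,1)$ and unique best actions.
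- We show that the position-weighted UCB index suggested in [1], with coefficients at least 2, cannot attain that constant. We also show that the assumption of undirected links cannot be dropped.

The finite-horizon guarantee places no condition on $T$. It covers networks with far more users than rounds, and even the case $M>T$, where a user has no time to try every action herself. We do assume that users share a clock and all follow the policy.

Section II gives the model and Section III discusses earlier work. Section IV contains the main results and their proofs, Section V the case studies, and Section VI some open problems.

## II. Model

The users are $\mathcal N=\{1,\dots,N\}$ and the actions are $\mathcal M=\{1,\dots,M\}$, with $M\ge2$. The neighborhood $\mathcal N_i$ of user $i$ in the network $G$ includes $i$. Except in Case Study 3, $G$ is undirected: $j\in\mathcal N_i$ if and only if $i\in\mathcal N_j$.

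An *instance* assigns to each pair $(i,a)$ a distribution $F_{ia}$ on $[0,1]$ with mean $\mu_{ia}$. Put $\mu_i^*=\max_a\mu_{ia}$ and $\Delta_{ia}=\mu_i^*-\mu_{ia}$.

In each round every user plays one action. When $j$ plays $a$, each $i\in\mathcal N_j$ obtains a fresh independent sample from her own distribution $F_{ia}$. The sample obtained by $j$ is her reward. Let $T_{ja}(t)$ count the plays of $a$ by $j$ up to time $t$. User $i$ then has $S_{ia}(t)=\sum_{j\in\mathcal N_i}T_{ja}(t)$ observations of $a$.

**Definition 1** *(Information patterns).* A *centralized* policy may use $G$ and the past observations of all users. A policy is *silent* if each user's action depends only on the time, her private randomness and her own past observations. An observation consists of an action and a sample, and does not name the neighbor who caused it. A silent policy is *network-blind* if, given $M$, all users on all networks follow the same rule.

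The UCB1-SO policy of [1] is silent and network-blind. The $\epsilon$-greedy-LP policy of [1] is silent but not network-blind.

**Definition 2** *(Regret).* For weights $\omega_i>0$, let
$$R^\omega(T)=\sum_{i}\omega_i\sum_a\Delta_{ia}\,\mathbb E[T_{ia}(T)].$$
We write $R(T)$ when all weights equal one, which is the regret of [1]. A policy is *uniformly good* if $R(T)=o(T^b)$ for every instance and every $b>0$.

**Definition 3** *(Minimax regret).* Let $R^*_\omega(T)$ be the infimum, over centralized policies that also know $T$ and $\omega$, of the supremum of $R^\omega(T)$ over instances. Put
$$|\omega|=\sum_i\omega_i,\qquad \kappa=\max_{i}\max_{j\in\mathcal N_i}\omega_i/\omega_j\ \ge1 .$$

The quantity $R^*_\omega(T)$ is nondecreasing in $T$. Also,
$$R^*_\omega(T)\ge|\omega|/2. \tag{1}$$
To see this, give each user one uniformly random action with reward 1, give all other actions reward 0, and consider the first round.

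We write $D(x\|y)$ for the Kullback–Leibler divergence between Bernoulli distributions, $x_+=\max(x,0)$, and $\log$ for the natural logarithm. We use two standard sets of inequalities [21], [22]. If $\bar x$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, then
$$\mathbb P(|\bar x-\mu|\ge u)\le2e^{-2nu^2},\qquad \mathbb P(nD(\bar x\|\mu)\ge\beta)\le2e^{-\beta}. \tag{2}$$
If $X$ is a sum of independent Bernoulli variables and $\mathbb EX=\sigma$, then
$$\mathbb P(X\le\sigma/2)\le e^{-\sigma/8},\qquad \mathbb E e^{-X}\le e^{-\sigma/2}. \tag{3}$$

## III. Related Work

Lai and Robbins [2] determined the asymptotic regret of a single bandit, and UCB1 is due to [3]. Side observations among the actions of one learner were introduced in [4] and studied for stochastic rewards in [5]–[8]. In that setting, the dependence of minimax regret on the graph at short horizons is studied in [9].

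The closest work is that of Singh, Liu, Liu and Shroff [10]. They treat the user network of [1] with linear Gaussian rewards and attain the asymptotic lower bound. Their policy knows the graph, pools all observations and solves a global program, as does the general method of [11]. Centralized asymptotic optimality is therefore not our contribution. Finite-horizon bounds for related centralized problems are given in [12] and [13]. They are expressed through quantities such as the independence and clique covering numbers, and do not determine the minimax regret of the present model for each network and horizon.

Decentralized learning with observable neighbors is studied in [14] and [15], which both stress that central users should explore for others. There all users face the same reward distributions, and roles are assigned using the graph.

We use several known techniques. Signaling through actions appears in multi-player bandits [16]. Action elimination is from [17]. Raising fractional supplies geometrically is standard in parallel and distributed covering algorithms [18], [19]. Our rate update is projected subgradient descent, analyzed as in [20]. The new ingredients are the request rule and the lower bound that matches it. Together they let anonymous counts replace a planner, with a loss that does not depend on the network.

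## IV. Main Results

Following [1], let $\mathcal U_a=\{i:\Delta_{ia}>0\}$. For a Bernoulli instance with means in $(0,1)$ and for $i\in\mathcal U_a$, put $b_{ia}=1/D(\mu_{ia}\|\mu_i^*)$. Define $c(\boldsymbol\mu)=\sum_ac_a$, where
$$c_a=\min\Big\{\sum_j\Delta_{ja}w_j:\ \mathbf w\ge0,\ \ \sum_{j\in\mathcal N_i}w_j\ge b_{ia}\ \ \forall i\in\mathcal U_a\Big\}. \tag{4}$$
This is the program $P_1$ of [1] with the gaps kept in the objective.

**THEOREM 1.** The policy AC-LP (Algorithm 2) is silent, network-blind and uniformly good on undirected networks. On every such network it has the following properties.

(a) There is a universal constant $C$ such that, for all $M\ge2$, $T\ge1$, weights $\omega$ and instances,
$$R^\omega(T)\le C\,\kappa^2\,\big(\log(2MT)\big)^{9/2}\,R^*_\omega(T).$$

(b) On every Bernoulli instance with means in $(0,1)$ in which each user has a unique best action,
$$\lim_{T\to\infty}R(T)/\log T=c(\boldsymbol\mu).$$
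No uniformly good centralized policy has a smaller lower limit.

Equal weights have $\kappa=1$. On a connected network, the weights $\omega_i=2^{-\mathrm{dist}(i,S)}$ have $\kappa\le2$ for any nonempty group $S$. Thus the policy also competes, for all $S$ at once, with a planner who favors the users near $S$.

We first give the lower bounds. We then analyze a fixed-horizon procedure, and finally build AC-LP around it.

### A. Lower Bounds

**PROPOSITION 1** *(from [1]).* On a Bernoulli instance with means in $(0,1)$, every uniformly good policy satisfies $\liminf_T \mathbb E[S_{ia}(T)]/\log T\ge b_{ia}$ for all $a$ and $i\in\mathcal U_a$. Consequently $\liminf_T R(T)/\log T\ge c(\boldsymbol\mu)$.

*Proof:* The first claim is Proposition 1 of [1]. It implies that, for each $\theta\in(0,1)$ and all large $T$, the vector $(\mathbb E[T_{ja}(T)]/(\theta\log T))_j$ is feasible in (4). ■

The finite-horizon bound rests on the following calculation. Suppose user $i$ may be overlooking an action that is better by $\delta_i$, and that this action is $a$ with probability $p_{ia}$. She stands to lose $\tau\delta_ip_{ia}$ over $\tau$ rounds, and needs about $\delta_i^{-2}$ observations of $a$ to find out. One observation is thus worth about $\tau\delta_i^3p_{ia}$ to her.

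**PROPOSITION 2.** Let $\tau\ge1$ be an integer, let $\delta_i\in(0,1/4]$, and let $p_{ia}\ge0$ with $\sum_ap_{ia}\le1$. Suppose that
$$\tau\delta_i^2\sum_{j\in\mathcal N_i}p_{ja}\le\frac1{48\kappa^2}\quad\text{whenever }p_{ia}>0. \tag{5}$$
Put $V=\tau\sum_{i,a}\omega_i\delta_ip_{ia}$ and $y_{ja}=\tau\sum_{i\in\mathcal N_j}\delta_i^3p_{ia}$. Then
$$V\le64R^*_\omega(\tau)+96\,\tau\sum_j\omega_j\Big(\kappa\max_ay_{ja}-\frac16\Big)_+ .$$

*Proof:* *Choosing the pairs.* Call $\tau\omega_i\delta_ip_{ia}$ the mass of $(i,a)$. Since $M\ge2$, some action $o$ carries total mass at most $V/2$. By the symmetry of $G$ and (5),
$$\sum_{j,a}\tau\omega_jp_{ja}y_{ja}=\sum_{i,a}\tau\delta_ip_{ia}\cdot\tau\delta_i^2\sum_{j\in\mathcal N_i}\omega_jp_{ja}\le\frac V{48\kappa}.$$
Hence the pairs with $y_{ja}>\delta_j/(12\kappa)$ have mass at most $V/4$. Call $(j,a)$ a *contender* if $a\ne o$, $p_{ja}>0$ and $y_{ja}\le\delta_j/(12\kappa)$. Call the other pairs with $a\ne o$ *poor*. The contenders have mass $V'\ge V/4$.

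*The prior.* Independently for each user $i$, select at most one *winner* among her contenders, choosing $(i,a)$ with probability $p_{ia}/2$. Rewards are Bernoulli. The mean is $1/2$ for action $o$, $1/2+\delta_i$ for the winner, $1/2-\delta_i$ for her other contenders, and $0$ for her poor pairs.

Fix a centralized policy. Let $r_i$ be the regret of user $i$ at time $\tau$ and let $n_{ja}=\mathbb E[T_{ja}(\tau)]$, both averaged over the prior. Put $r=\sum_i\omega_ir_i$.

*The cost of too few observations.* Fix a contender $(i,a)$. Let $P_0$ and $P_a$ be the joint laws of the history and the other users' winners, given that $i$ has no winner or has winner $a$, respectively. User $i$ has no winner with probability at least $1/2$, so $\mathbb E_0[S_{ia}(\tau)]\le2\sum_{j\in\mathcal N_i}n_{ja}$. Also $D(\frac12-\delta\|\frac12+\delta)\le9\delta^2$ for $\delta\le1/4$. Pinsker's inequality and the chain rule for divergence give
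$$\mathrm{TV}(P_0,P_a)\le\sqrt{\tfrac12\mathrm{KL}(P_0\|P_a)}\le\frac12+\frac14\mathrm{KL}(P_0\|P_a)\le\frac12+\frac92\delta_i^2\sum_{j\in\mathcal N_i}n_{ja}.$$
Without a winner, each play of a contender costs $\delta_i$. With winner $a$, each play of another action costs at least $\delta_i$. Summing over the contenders of $i$,
$$r_i\ge\sum_a\frac{p_{ia}\delta_i}2\big(\mathbb E_0[T_{ia}(\tau)]+\tau-\mathbb E_a[T_{ia}(\tau)]\big)\ge\sum_a\frac{p_{ia}\delta_i\tau}2\Big(\frac12-\frac92\delta_i^2\sum_{j\in\mathcal N_i}n_{ja}\Big). \tag{6}$$
Multiplying by $\omega_i$ and summing over users,
$$r\ge\frac{V'}4-3\kappa\sum_j\sum_{a\ne o}\omega_jy_{ja}n_{ja}. \tag{7}$$

*The cost of observations.* A poor play costs at least $1/2$. A play of a contender $(j,a)$ costs at least $\delta_j$ unless it is the winner, and its expected number of plays as the winner is at most $\tau p_{ja}/2$. Keeping only a quarter of the contenders' cost,
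$$r\ge\frac12\sum_{\rm poor}\omega_jn_{ja}+\frac14\sum_{\rm contenders}\omega_j\delta_jn_{ja}-\frac{V'}8. \tag{8}$$

Add (7) and (8). For a contender, the coefficient $\omega_j(\delta_j/4-3\kappa y_{ja})$ of $n_{ja}$ is nonnegative. Since $\sum_an_{ja}=\tau$,
$$2r\ge\frac V{32}-\tau\sum_j\omega_j\Big(3\kappa\max_ay_{ja}-\frac12\Big)_+ .$$
The worst-case regret of the policy is at least $r$, and the claim follows. ■

### B. The Ask-and-Copy Procedure

The procedure AC($H$) runs for $H$ rounds and uses only observations made after it starts. Let $L=\lceil\log_2(2MH)\rceil$.

Each user $i$ keeps a set $A_i$ of *candidates* and a precision $\epsilon_i$. Her *default* is her lowest-numbered candidate. She is *active* if $\epsilon_i>2^{-L}$ and *retired* otherwise. She starts either active, with $A_i=\mathcal M$ and $\epsilon_i=1$, or retired, with one given candidate $d_i$ and $\epsilon_i=2^{-L}$.

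A candidate of an active user is *short* while she has fewer than $s_i=64L/\epsilon_i^2$ observations of it. Retired users have no short actions, but they still copy. Everyone plays her default unless told otherwise.

---

**Algorithm 1: AC($H$), for user $i$**

Run cycles $n=1,2,\dots$ with block length $\tau=\tau_n=2^{\lfloor(n-1)/(8L)\rfloor}$. Let $Q_i$ be the set of short actions at the start of the cycle. Let $p_i=(p_{ia})_a$ be uniform on $Q_i$, or zero if $i$ is retired.

1. **Explore** ($\tau$ rounds). If active, play independent draws from $p_i$.

2. Set the list $E_i=\mathcal M$. For steps $r=L,L-1,\dots,0$:

   - **Ask** (three blocks of $\tau$ rounds). If active, independently for each slot $u\le\tau$, draw $a\sim p_i$ and toss a coin with success probability $\epsilon_i^3$. Slot $u$ carries a *request* for $a$ if the coin succeeds and $a$ is short at the start of this step. In such a slot, play $a$ in the first block, action 1 in the second, and action 2 in the third. The last two plays are *markers*.
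   - **Count.** Let $Z_{ia}$ be the number of observations of $a$ in the first block, minus the smaller of the corresponding numbers in the other two blocks.
   - **Trim.** Remove from $E_i$ every $a$ with $Z_{ia}<L$. If more than $2^r$ actions remain, keep $2^r$ of them with the largest $Z_{ia}$.
   - **Copy** ($\tau$ rounds). Independently in each round, play each $a\in E_i$ with probability $2^{-r}$, and the default with the remaining probability.

3. **Update.** While active with no short action, do the following. Average the first $s_i$ observations of each candidate. Remove the candidates whose average is more than $\epsilon_i/4$ below the largest. Halve $\epsilon_i$.

---

A cycle lasts $(4L+5)\tau$ rounds. Slots without requests contribute equally to the three Ask blocks, and each action differs from at least one of the two markers. Hence $Z_{ja}$ is exactly the number of requests for $a$ made in $\mathcal N_j$.

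The next proposition is the main step. It says that a cycle resolves most of the short actions, unless the current rate of loss is already comparable to that of a planner.

**PROPOSITION 3.** Consider a cycle with $\tau\le H$, and condition on the history at its start. Let $\Lambda=\sum_{i\text{ active}}\omega_i\epsilon_i$. Let $u_i$ be the fraction of $Q_i$ that is still short just before the Update. Then
$$\tau\,\mathbb E\sum_{i\text{ active}}\omega_i\epsilon_iu_i\le\frac{\tau\Lambda}4+2^{16}\kappa L\,R^*_\omega(\tau). \tag{9}$$
The expected $\omega$-weighted number of copies in the cycle is at most $256\kappa L\tau\Lambda+|\omega|/2$.

*Proof:* A superscript $r$ refers to step $r$, with lists taken after trimming.

*Step 1: Requests limit copying.* Let $\zeta^r_{ia}$ be the number of requests by $i$ for $a$. Let
$$\sigma^r_{ia}=\tau2^{-r}\,|\{j\in\mathcal N_i:a\in E^r_j\}|$$
be the conditional mean number of copies of $a$ that she then observes. The lists only shrink, so $\sigma_{ia}^r\le2\sigma_{ia}^{r+1}$ for $r<L$.

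User $i$ can request $a$ in step $r$ only if she saw fewer than $s_i$ copies of it in step $r+1$. By (3), if $X$ is a sum of independent Bernoulli variables with mean $\sigma$, then $\sigma\,\mathbb P(X<s_i)\le\max(2s_i,\sigma e^{-\sigma/8})=2s_i$. Therefore, for $r<L$,
$$\mathbb E[\zeta_{ia}^r\sigma^r_{ia}]\le2\,\mathbb E[\zeta_{ia}^r\sigma^{r+1}_{ia}]\le2\tau\epsilon_i^3p_{ia}\cdot2s_i=256L\tau\epsilon_ip_{ia}.$$
Define $\Gamma^r=\sum_j\omega_j\tau2^{-r}\sum_{a\in E_j^r}Z^r_{ja}$. By the symmetry of $G$, we have $\Gamma^r\le\kappa\sum_{i,a}\omega_i\zeta^r_{ia}\sigma^r_{ia}$. Thus
$$\mathbb E\,\Gamma^r\le256\kappa L\tau\Lambda\qquad(r<L). \tag{10}$$
Every listed action has $Z^r_{ja}\ge L$, so the expected weighted number of copies in step $r<L$ is at most $\mathbb E\Gamma^r/L$. In step $L$ each user makes at most $\tau2^{-L}M\le1/2$ copies in expectation. This proves the second claim.

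*Step 2: Little demand remains.* Let $m_j$ be the largest value of $\min_{a\in E_j^r}Z^r_{ja}$ over the steps $r<L$ with $|E^r_j|=2^r$, or zero if there is no such step. In a step attaining this value, user $j$ contributes at least $\omega_j\tau m_j$ to $\Gamma^r$. By (10),
$$\tau\,\mathbb E\sum_j\omega_jm_j\le256\kappa L^2\tau\Lambda. \tag{11}$$

For every pair $(j,a)$, some step has $Z_{ja}^r\le L+m_j$. If $a$ is ever removed from $E_j$, take the step of its removal, noting that the size limit does not bind at $r=L$. If it is never removed, then $E^0_j=\{a\}$, and we take $r=0$.

Let $z_{ja}^r$ be the mean of $Z^r_{ja}$ given the history before step $r$. Put
$$\xi_j=\sum_{r,a}\big(z^r_{ja}/2-Z^r_{ja}-2L\big)_+ .$$
From $x_+\le e^x$ and (3),
$$\tau\,\mathbb E\xi_j\le H(L+1)Me^{-2L}\le1/2. \tag{12}$$
Let $I_{ia}$ indicate that $a$ is short for $i$ just before the Update. Such an action was short in every step. So, on every sample path and for all $(j,a)$,
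$$\tau\sum_{i\in\mathcal N_j}\epsilon_i^3p_{ia}I_{ia}\le\min_rz^r_{ja}\le6L+2m_j+2\xi_j. \tag{13}$$

*Step 3: The unresolved pairs are hard for a planner.* The mean number of exploration plays of $a$ seen by $i$ is $q_{ia}=\tau\sum_{j\in\mathcal N_i}p_{ja}$. If $q_{ia}>2s_i$, then (3) gives $\mathbb EI_{ia}\le e^{-s_i/4}\le1/16$. Setting $p'_{ia}=p_{ia}I_{ia}\mathbf 1\{q_{ia}\le2s_i\}$, we obtain
$$\tau\,\mathbb E\sum_{i\text{ active}}\omega_i\epsilon_iu_i\le\tau\,\mathbb E\sum_{i,a}\omega_i\epsilon_ip'_{ia}+\frac{\tau\Lambda}{16}. \tag{14}$$

On each sample path, apply Proposition 2 to $p'$ with $\delta_i=\rho\epsilon_i$, where $\rho=1/(512\kappa L)$. Condition (5) holds because $p'_{ia}>0$ implies $\delta_i^2q_{ia}\le128L\rho^2\le1/(48\kappa^2)$. By (13) and $6\kappa L\rho^3\le1/6$,
$$\big(\kappa\max_ay_{ja}-1/6\big)_+\le2\kappa\rho^3(m_j+\xi_j).$$
Dividing the conclusion of Proposition 2 by $\rho$ gives
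$$\tau\sum_{i,a}\omega_i\epsilon_ip'_{ia}\le2^{15}\kappa L\,R^*_\omega(\tau)+192\kappa\rho^2\tau\sum_j\omega_j(m_j+\xi_j).$$
By (11), (12) and (1), the last term has expectation at most $\frac3{16}\tau\Lambda+R_\omega^*(\tau)$. Substituting in (14) proves (9). ■

**PROPOSITION 4.** Let $\mathcal D$ be the set of users who start retired. For every $T\le H$, the weighted regret of AC($H$) in its first $T$ rounds is at most
$$C'\kappa^2L^4R^*_\omega(T)+T\sum_{i\in\mathcal D}\omega_i\Delta_{id_i},$$
where $C'$ is a universal constant.

*Proof:* Let $n^*$ be the number of cycles that begin by time $T$, and let the last one run to completion for the analysis. These cycles have $\tau_n\le T<2^L$, so $n^*\le8L^2$. Implied constants in this proof are universal.

*A potential.* Let
$$\Phi=\sum_{i\text{ active}}\omega_i\epsilon_i\,(L+\log_2|Q_i|)\le2L\Lambda,$$
and write $\Phi_n,\Lambda_n$ for the values at the start of cycle $n$. If $u_i>0$, the term of user $i$ falls by $\omega_i\epsilon_i\log_2(1/u_i)\ge\omega_i\epsilon_i(1-u_i)$. If $u_i=0$, her precision at least halves. Since $\log_2M\le L-1$, her term then falls by at least $\omega_i\epsilon_i/2$. Thus $\Phi_n$ is nonincreasing, and (9) gives
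$$\tau_n\,\mathbb E[\Phi_n-\Phi_{n+1}]\ge\tfrac38\tau_n\,\mathbb E\Lambda_n-2^{15}\kappa L\,R^*_\omega(T). \tag{15}$$

Summation by parts gives
$$\sum_{n\le n^*}\tau_n(\Phi_n-\Phi_{n+1})\le\Phi_1+\sum_{2\le n\le n^*}(\tau_n-\tau_{n-1})\Phi_n.$$
A term of the last sum is nonzero only when the block length doubles. It then equals $\tau_{n-1}\Phi_n$, which is at most the average of $\tau_m\Phi_m$ over the preceding $8L$ cycles. The last sum is therefore at most $\frac14\sum_{n\le n^*}\tau_n\Lambda_n$. Combining this with (15), $\Phi_1\le2L|\omega|$ and (1),
$$\sum_{n\le n^*}\tau_n\,\mathbb E\Lambda_n=O(\kappa L^3)\,R^*_\omega(T). \tag{16}$$

*Accuracy.* Call $i\notin\mathcal D$ *accurate* if, for all $a$ and $0\le\ell<L$, the average of the first $64L\,4^\ell$ samples in her sequence for $a$ is within $2^{-\ell}/8$ of $\mu_{ia}$. By (2), this fails with probability at most $2MLe^{-2L}\le1/H$. An accurate user never removes a best action. An action that survives her Update at precision $\epsilon$ has gap at most $\epsilon/4+2\epsilon/8=\epsilon/2$. So her candidates always have gap at most her current $\epsilon_i$.

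*Accounting.* Every play is a copy, a marker, or a play of a candidate. Candidate plays by users in $\mathcal D$ give the second term of the claim. Those of inaccurate users, and of accurate users after retirement, cost at most $2|\omega|$ in expectation. The remaining expected costs in cycle $n$ are at most:

- $(4L+5)\tau_n\mathbb E\Lambda_n$ for candidate plays by accurate active users;
- $2(L+1)\tau_n\mathbb E\Lambda_n$ for markers, since $\epsilon_i^3\le\epsilon_i$;
- $256\kappa L\tau_n\mathbb E\Lambda_n+|\omega|/2$ for copies, by Proposition 3.

Summing with (16) and (1) completes the proof. ■

We also need a crude bound for a fixed instance, which may have ties.

**PROPOSITION 5.** Fix $G$, $M$ and an instance. As $H\to\infty$, the unweighted regret of AC($H$) is at most $O(L^6)+H\sum_{i\in\mathcal D}\Delta_{id_i}$.

*Proof:* In a cycle with $\tau\ge2Ms_i$, user $i$'s own exploration resolves all her short actions with probability at least $1-Me^{-16L}$, by (3). With probability $1-O(1/H)$, this never fails and all users outside $\mathcal D$ are accurate. On that event, after the $8L$ cycles of block length $\tau/2$, every active user has $2Ms_i>\tau/2$, that is, $\epsilon_i^2<256ML/\tau$.

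Cycles with $\tau<L^4$ occupy $O(L^6)$ rounds in total. Consider a later cycle that starts with the above bound on $\epsilon_i$, and let $L$ be large. All candidates of accurate users are then optimal. The expected number of requests in a step is at most $N(256ML)^{3/2}\tau^{-1/2}\le1$. There are $O(L^3)$ steps, so markers cost $O(L^3)$. Copying in a step requires at least $L$ requests, which has probability at most $1/L!$. So copies cost $O(L^3H/L!)=O(1)$. ■

### C. The AC-LP Policy

To obtain the exact constant, we precede each run of AC by a short preamble. In it, each user adjusts her exploration rates by a second imitation rule: she raises her rate for an action when the number of requests for it exceeds her own estimated gap.

Let $\bar x_{ia}(n)$ be the average of user $i$'s first $n$ observations of $a$ since time 1. Put
$$H_k=2^{k^2},\quad B_k=(2k-1)\log2,\quad \eta_k=k^{-1/8},\quad \beta_k=\log H_k+6\log k .$$
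In run $k$, let $n_a$ be the smaller of $k^3$ and the number of observations of $a$ that user $i$ currently has. Her *test passes with action $d$* if there is an $x$ such that
$$\max_{a\ne d}\bar x_{ia}(n_a)<x<\bar x_{id}(n_d)\quad\text{and}\quad n_aD(\bar x_{ia}(n_a)\|x)\ge\beta_k\ \text{ for all }a.$$

---

**Algorithm 2: AC-LP, for user $i$**

Set $w_{ia}=0$ for all $a$. For runs $k=1,2,\dots$: if $k<M$, run AC($H_k$) starting active. Otherwise perform the following five blocks, each of exactly $k^4$ rounds, playing the leader in all unused rounds.

1. **Estimate.** Play each action until it has at least $k$ observations. Choose a *leader* $\ell$ that maximizes $\bar x_{ia}(k)$. Set $\hat\Delta_{ia}=\bar x_{i\ell}(k)-\bar x_{ia}(k)$. For $a\ne\ell$, with $1/0=\infty$, set
$$\hat b_{ia}=\min\{k^{1/8},\ (1+\eta_k)/D(\bar x_{ia}(k)\|\bar x_{i\ell}(k))\}.$$
2. **Supply.** Play each $a\ne\ell$ exactly $\lceil B_kw_{ia}\rceil$ times. Let $Y_{ia}$ be the number of observations of $a$ in this block. Call $a\ne\ell$ *unserved* if $Y_{ia}<B_k\hat b_{ia}$.
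3. **Complete.** Play each unserved $a$ another $\lceil B_k\hat b_{ia}-Y_{ia}\rceil$ times.
4. **Ask.** In round $a$ of this block, if $a$ is unserved, play it with probability $\hat\Delta_{ia}$. Let $Z_{ia}$ be the number of observations of $a$ in round $a$, minus the number in round $M+1$. Replace each $w_{ia}$ by the point of $[0,k^{1/8}]$ nearest to $w_{ia}+k^{-1/2}(Z_{ia}-\hat\Delta_{ia})$.
5. **Test.** Apply the test. If it fails, play every action $k^3$ times and apply it again.

Then run AC($H_k$), starting retired with candidate $d$ if a test passed with $d$, and active otherwise.

---

Since $k\ge M\ge2$, the prescribed plays fit in their blocks. The leader is played at least $k^3$ times in block 1 and at least $k^4/2$ times in block 2. In block 4, $Z_{ja}$ again equals the number of requests for $a$ in $\mathcal N_j$. The policy is silent and network-blind by construction.

If time $T$ falls in run $K$, then
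$$K\le1+\sqrt{\log_2T}. \tag{17}$$

**PROPOSITION 6.** AC-LP satisfies Theorem 1(a) and is uniformly good.

*Proof:* Suppose a test of user $i$ passes with a suboptimal action $d$, and let $a^*$ be optimal for her. If $x\le\mu_i^*$, then $\bar x_{ia^*}(n_{a^*})<x\le\mu_{ia^*}$. Otherwise $\bar x_{id}(n_d)>x>\mu_{id}$. In both cases $nD(\bar x_{ia}(n)\|\mu_{ia})\ge\beta_k$ for some $a$ and some $n\le k^3$. By (2) and $M\le k$,
$$\mathbb P(i\text{ starts AC}(H_k)\text{ retired with a suboptimal action})\le2Mk^3e^{-\beta_k}\le1/H_k. \tag{18}$$

By (17), every run that begins by time $T$ has $L=O(\log(2MT))$. Apply Proposition 4 conditionally on the history at the start of each run of AC. By (18) and (1), each run costs $O(\kappa^2\log^4(2MT))R^*_\omega(T)$. There are $K=O(\sqrt{\log(2T)})$ runs, and the preambles cost $O(K^5)|\omega|$ in total. This proves (a).

Using Proposition 5 in place of Proposition 4 shows that $R(T)$ is polylogarithmic in $T$ on every fixed instance. ■

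**PROPOSITION 7.** Under the assumptions of Theorem 1(b), AC-LP satisfies
$$R(T)\le c(\boldsymbol\mu)\log T+O\big((\log T)^{15/16}\big).$$

*Proof:* Here implied constants, and the meaning of "large $k$", may depend on $G$, $M$ and the instance. Generate an i.i.d. sequence of samples for each pair $(i,a)$ in advance, and reveal it in order.

Let $\mathcal G_k$ be the event that $|\bar x_{ia}(n)-\mu_{ia}|\le k^{-1/4}$ for all $i$, $a$ and $k\le n\le k^3$. By (2), $\mathbb P(\mathcal G_k^c)\le2NMk^3e^{-2\sqrt k}$, which decays faster than any power of $k$. For large $k$, on $\mathcal G_k$, all leaders are optimal and, for $i\in\mathcal U_a$,
$$\hat\Delta_{ia}=\Delta_{ia}+O(k^{-1/4}),\qquad(1+\eta_k/2)\,b_{ia}\le\hat b_{ia}\le(1+2\eta_k)\,b_{ia}. \tag{19}$$

*Blocks 1 and 4.* After the first preamble, each user makes at most $M$ plays other than her leader in each of these blocks. Their expected regret is $O(1)$ per run.

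*Block 5.* Let $k$ be large and suppose that $\mathcal G_m$ holds for all $\sqrt k\le m\le k$. Blocks 2 and 3 of these runs give each suboptimal pair
$$n_a\ge(1+\eta_k/2)\,b_{ia}\,(k^2-k)\log2.$$
Take $x=\mu_i^*-2k^{-1/4}$. For suboptimal $a$,
$$n_aD(\bar x_{ia}(n_a)\|x)\ge\big(1+\eta_k/2-O(k^{-1/4})\big)k^2\log2\ge\beta_k.$$
For the leader, $n_\ell=k^3$, and Pinsker's inequality gives $n_\ell D(\bar x_{i\ell}(n_\ell)\|x)\ge2k^{5/2}\ge\beta_k$. So the first test passes. The excluded event has probability smaller than any power of $k$, and block 5 has expected regret $O(1)$.

*The run of AC.* Let $\Delta$ be the smallest positive gap. If all averages $\bar x_{ia}(k^3)$ are within $\Delta/4$ of their means, then for large $k$ any second test passes, with $x=\mu_i^*-\Delta/2$. By (2) and (18), all users start retired with their best actions, except with probability at most $2NMe^{-k^3\Delta^2/8}+N/H_k=O(1/H_k)$. When they do, nobody asks or copies, and there is no regret. So this part also has expected regret $O(1)$.

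*Blocks 2 and 3.* Fix an action $a$ and drop it from the subscripts. Let $J=\{i:\mathcal N_i\subseteq\mathcal U_a\}$. Let $\mathbf w^k$ be the vector of rates at the start of run $k$, and put $v^k_j=\lceil B_kw_j^k\rceil/B_k$. Define the convex function
$$f_k(\mathbf w)=\sum_j\hat\Delta_jw_j+\sum_{i\in J}\hat\Delta_i\Big(\hat b_i-\sum_{j\in\mathcal N_i}w_j\Big)_+ .$$

Let $k$ be large and suppose $\mathcal G_k$ holds. A user outside $J$ sees $a$ at least $k^4/2$ times in block 2, so $a$ is not unserved for her. A user $i\in J$ has $Y_i=B_k\sum_{j\in\mathcal N_i}v_j^k$. By (19) and $w_j^k\le k^{1/8}$, the regret due to $a$ in blocks 2 and 3 is at most $B_kf_k(\mathbf v^k)+O(k^{7/8})$.

Put $g_j^k=\hat\Delta_j-Z_j$, so that $|g_j^k|\le N$. Condition on all sample sequences and all earlier private randomness. On $\mathcal G_k$, the conditional mean of $g^k_j$ is
$$\bar g^k_j=\hat\Delta_j-\sum_{i\in\mathcal N_j\cap J}\hat\Delta_i\,\mathbf 1\Big\{\sum_{j'\in\mathcal N_i}v^k_{j'}<\hat b_i\Big\}.$$
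Because $G$ is undirected, $\bar{\mathbf g}^k$ is a subgradient of $f_k$ at $\mathbf v^k$.

Let $\mathbf w^*$ solve (4). By (19), $f_k(\mathbf w^*)\le c_a+O(\eta_k)$ on $\mathcal G_k$. Moreover $\|\mathbf v^k-\mathbf w^k\|=O(1/k)$, and outside $\mathcal G_k$ all quantities involved are bounded by a polynomial in $k$. The expected regret due to $a$ in these two blocks is therefore at most
$$B_kc_a+B_k\,\mathbb E\langle\mathbf g^k,\mathbf w^k-\mathbf w^*\rangle+O(k^{7/8}). \tag{20}$$

For large $k$ we have $\mathbf w^*\in[0,k^{1/8}]^N$. Projection onto this box does not increase the distance to $\mathbf w^*$, so on every sample path
$$2k^{-1/2}\langle\mathbf g^k,\mathbf w^k-\mathbf w^*\rangle\le\|\mathbf w^k-\mathbf w^*\|^2-\|\mathbf w^{k+1}-\mathbf w^*\|^2+N^3/k.$$
Multiply by the increasing factor $B_k\sqrt k/2$ and sum by parts, using $\|\mathbf w^k-\mathbf w^*\|^2\le Nk^{1/4}$. The middle terms of (20), over runs up to $K$, add up to at most $O(K^{7/4})$.

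Since $\sum_{k\le K}B_k=K^2\log2$, the regret of the first $K$ runs is at most $c(\boldsymbol\mu)K^2\log2+O(K^{15/8})$. The claim follows from (17). ■

Propositions 1, 6 and 7 together prove Theorem 1.

## V. Case Studies

The first example shows that UCB1-SO, which has the same information as AC-LP, does not satisfy Theorem 1(a). Under UCB1-SO, user $i$ maximizes her sample mean plus $\sqrt{2\log t/S_{ia}}$.

**Case Study 1** *(Finite horizon).* Join each of $M$ hubs to each of $n$ leaves. Let $T\ge M^2(2\log T+1)$ and $n\ge M\sqrt T$. A planner can have hub $a$ always play $a$, which gives every leaf full information. Letting each leaf follow her empirically best action shows that the minimax regret is at most $MT+O(n\sqrt{T\log M})=O(n\sqrt{T\log M})$.

Now give the hubs reward 1 for action 1 and reward 0 otherwise. Under UCB1-SO, a hub plays each $a\ne1$ at most $2\log T+1$ times. Draw the leaves' means as in the proof of Proposition 2, with $o=1$, all other actions contenders, $p_{ia}=1/(M-1)$ and $\delta=\frac18\sqrt{M/T}$. For a leaf $i$, the average of $\sum_{j\in\mathcal N_i}n_{ja}$ over $a\ne1$ is at most
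$$T/(M-1)+M(2\log T+1)\le3T/M.$$
Inequality (6), whose derivation does not use (5), gives $r_i\ge\delta T/8=\sqrt{MT}/64$. So UCB1-SO exceeds the minimax regret by a factor $\Omega(\sqrt{M/\log M})$. For $T$ polynomial in $M$, the factor for AC-LP is polylogarithmic in $M$.

The other two examples use a star with a center $0$, $n=N-1$ leaves and $M=2$. For $0<\delta\le1/4$, let $\nu_\delta$ be the Bernoulli instance with means $(\frac12,\frac14)$ at the center and $(\frac12,\frac12-\delta)$ at the leaves. Call $\limsup_TR(T)/(c(\boldsymbol\mu)\log T)$ the *ratio* of a policy on an instance.

We have $2\delta^2\le D(\frac12-\delta\|\frac12)\le4\delta^2$. Letting only the center explore shows that $c(\nu_\delta)\le1/(8\delta^2)$. Put $\delta_0=n^{-1/3}/4$, and suppose that a uniformly good policy satisfies
$$\limsup_T\mathbb E[T_{0,2}(T)]/\log T\le2n^{2/3}=1/(8\delta_0^2)\quad\text{on }\nu_{\delta_0}. \tag{21}$$
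By Proposition 1, each leaf must then play action 2 at an asymptotic rate of at least $1/(8\delta_0^2)$. Hence (21) forces a ratio of at least $n\delta_0=n^{2/3}/4$ on $\nu_{\delta_0}$.

**Case Study 2** *(Position-weighted UCB).* It is suggested in [1] to use the bonus $\sqrt{h(i)\log t/S_{ia}}$, where $h(i)$ depends on the position of user $i$. Take any coefficients $h(i)\ge2$, and write $h=h(0)$.

By (2) and a union bound over sample sizes, a given confidence interval fails at time $t$ with probability at most $2Nt^{-3}$. As in [3], a suboptimal pair is therefore played at most $4h(i)\log T/\Delta_{ia}^2+O(1)$ times in expectation. So the policy is uniformly good, and (21) holds if $h\le n^{2/3}/32$.

Suppose instead that $h>n^{2/3}/32$. For large $T$, every sample path has $S_{0,2}(T)\ge(h/4)\log(T/2)$. Otherwise the center's index for action 2 would exceed 2 throughout $[T/2,T]$. Her index for action 1 is at most 2 after $h\log T$ observations, so she would play action 2 linearly often, a contradiction. On $\nu_{1/4}$ we have $R(T)=\mathbb E[S_{0,2}(T)]/4$ and $c(\nu_{1/4})\le2$, so the ratio is at least $h/32$.

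Thus every such choice of coefficients has ratio at least $n^{2/3}/1024$ on some instance. AC-LP has ratio one on both instances.

**Case Study 3** *(One-way links).* Let the leaves obtain observations from the center's plays, but not conversely. Program (4) and Proposition 1 still apply, with $\mathcal N_i$ the set of users whose plays $i$ observes.

Take any uniformly good silent policy, even one that knows the network. The center's behavior does not depend on the leaves' means, so it is the same on $\nu_{\delta_0}$ and $\nu_{1/4}$. If (21) holds, the ratio on $\nu_{\delta_0}$ is at least $n^{2/3}/4$. If it fails, then $\limsup_TR(T)/\log T\ge n^{2/3}/2$ on $\nu_{1/4}$, and the ratio there is at least $n^{2/3}/4$. Hence no silent policy satisfies Theorem 1 on all directed networks.

## VI. Conclusion and Future Work

The shortfall of per-user UCB found in [1] is not forced by its ignorance of the network. On undirected networks, the side observations that carry information to a user also carry her requests back. One rule built on this comes within a polylogarithmic factor of a planner's minimax regret at every horizon. It also attains the exact asymptotic constant on Bernoulli instances with means in $(0,1)$ and unique best actions. Three questions remain open.

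*The logarithmic factor:* Our constants are large and the exponent $9/2$ is not optimized. We do not know whether a silent, network-blind policy can come within a constant factor of $R^*_\omega(T)$.

*Timing:* Requests are decoded using a common clock. It is not clear what is achievable when side observations arrive with unknown delays.

*Incentives:* Copying costs the user who does it, and a selfish user might ask too often. It would be useful to know how much of Theorem 1 survives when following the policy must be in each user's own interest.
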